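\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}[1]{\mathrm P\!\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\T}{\mathcal T}
\newcommand{\va}{\mathbf a}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\mA}{\mathbf A}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mU}{\mathbf U}

\title{Noisy Subspace Detection via a Single Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of grouping noisy points according to the unknown subspaces they were drawn from. Heckel and B\"olcskei showed that thresholding-based subspace clustering (TSC) connects only points from the same subspace, with high probability, under a condition that trades subspace affinity against noise level. We give a short, self-contained proof of their theorem. Noise and interference between subspaces are controlled together by one moment, and no concentration of measure on the sphere or in Gaussian space is used. The proof keeps the original clustering condition, constant included, and does not need the original lower bound on the ambient dimension.
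\end{abstract}

\section{Introduction}

Consider $N$ points in $\reals^m$, each drawn from one of $L$ unknown linear subspaces and then perturbed by noise. Subspace clustering asks which of the points came from the same subspace; see \cite{vidal} for a survey. A common approach is to build a graph on the points and to partition it by spectral clustering \cite{luxburg}. The basic question about such a graph is whether it has edges between different subspaces.

For sparse subspace clustering \cite{ssc}, this question was studied by Soltanolkotabi and Cand\`es \cite{sc} in the noiseless case, and by Soltanolkotabi, Elhamifar, and Cand\`es \cite{sec} in the noisy case. Their model has fixed subspaces and random points. Heckel and B\"olcskei introduced the thresholding-based subspace clustering (TSC) algorithm \cite{hb0}, which joins each point to the $q$ points most correlated with it. They showed in \cite[Thm.~1]{hb} that this rule has a comparable guarantee under Gaussian noise, even for intersecting subspaces.

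The proof of that theorem is sketched in \cite{hb} and detailed in \cite{hbj}. It combines separate tail bounds for the noise, for inner products across subspaces, and for an order statistic of the inner products within a subspace. Lipor et al.\ \cite[Lem.~4.7]{lipor} extended this analysis to obtain a margin between correct and incorrect neighbors. Li and Gu \cite{ligu} analyze a related thresholding scheme at much larger affinities, but they bound the fraction of misclassified points and do not exclude false edges. The argument of \cite{hb,hbj} is the simplest earlier proof known to us.

\paragraph*{Contributions:}
We prove \cite[Thm.~1]{hb}, in slightly stronger form, from the moments of the $\chi^2$ distribution and the inequalities of Minkowski, Markov, and Jensen. Each rescaled inner product is written as a signal, which vanishes across subspaces, plus an error. The error has $L^p$-norm at most $1/3$ for $p\approx 8\log N$, so with high probability all errors are below $1/2$. Within a subspace, the signal has magnitude at least $1$ with probability at least $0.31$, whatever the dimension. These two facts give the theorem. The outlier detection result of \cite{hb} is a separate statement and is not treated here.

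\paragraph*{Notation:}
Vectors and matrices are set in boldface. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$ for a random variable $X$. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathbb S^{d-1}$ is the unit sphere of $\reals^d$.

\section{Problem statement and the TSC algorithm}
\label{sec:model}

Fix subspaces $S_1,\dots,S_L$ of $\reals^m$, where $S_l$ has dimension $d_l\ge1$ and orthonormal basis $\mU^{(l)}\in\reals^{m\times d_l}$. Each index $i\in[N]$ carries a fixed, unknown label $l(i)\in[L]$, and label $l$ occurs $n_l$ times. We observe
\begin{equation}
\vx_i=\vy_i+\ve_i,\qquad \vy_i=\mU^{(l(i))}\va_i,\qquad i\in[N],
\label{eq:model}
\end{equation}
where $\va_i$ is uniform on $\mathbb S^{d_{l(i)}-1}$, $\ve_i\sim\mathcal N(\mathbf 0,(\sigma^2/m)\mI)$ with $\sigma\ge0$, and all the $\va_i$ and $\ve_i$ are independent.

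\medskip\noindent
{\bf The TSC algorithm \cite{hb0,hb}.} The input consists of $\vx_1,\dots,\vx_N$ and an integer $q\ge1$.

{\bf Step 1:} For each $i$, let $\T_i$ consist of $q$ indices $j\ne i$ with the largest values of $|\ip{\vx_i}{\vx_j}|$, ties being broken arbitrarily. Set
\[
\mA_{ij}=|\ip{\vx_i}{\vx_j}|\,\big(1_{\{j\in\T_i\}}+1_{\{i\in\T_j\}}\big).
\]

{\bf Step 2:} Let $\hat L$ be the position of the largest gap among the increasingly ordered eigenvalues of the normalized Laplacian of $\mA$.

{\bf Step 3:} Split the points into $\hat L$ groups by normalized spectral clustering on $\mA$.

\medskip
The success criterion of \cite{hb} involves Step 1 only.

\begin{definition}[{\cite[Def.~1]{hb}}]
\label{def:sdp}
The matrix $\mA$ has the subspace detection property if

i. $\mA_{ij}=0$ whenever $l(i)\ne l(j)$, and

ii. for each $i$, there are at least $q$ indices $j$ with $l(j)=l(i)$ and $\mA_{ij}\ne0$.
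\end{definition}

\section{Performance guarantees}

The relative position of two subspaces enters through their affinity \cite{sc,sec},
\[
\aff(S_k,S_l)=\frac{\|{\mU^{(k)}}^T\mU^{(l)}\|_F}{\sqrt{\min(d_k,d_l)}},
\]
which is the root mean square of the cosines of their principal angles. We put $d_{\max}=\max_l d_l$. If $L=1$, the maximum in the following theorem is read as zero.

\begin{theorem}
\label{thm:main}
Let the data follow the model \eqref{eq:model}, with $n_l\ge6q$ for all $l\in[L]$. If
\begin{equation}
\max_{k\ne l}\aff(S_k,S_l)+\frac{\sigma(1+\sigma)}{\sqrt{\log N}}\sqrt{\frac{d_{\max}}{m}}\le\frac1{12\log N},
\label{eq:cond}
\end{equation}
then $\mA$ has the subspace detection property with probability at least
\[
1-\frac3N-\sum_{l\in[L]}n_l\,e^{-(n_l-1)/20}.
\]
\end{theorem}
\begin{proof}
The complete proof is in the appendix.
\end{proof}

Thm.~\ref{thm:main} contains \cite[Thm.~1]{hb}. The latter assumes in addition that $m\ge6\log N$, has $10/N$ in place of $3/N$, and states the exponent with an unspecified absolute constant. We now indicate where the two terms of \eqref{eq:cond} come from.

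\paragraph*{The noiseless case:}
Inner products within a $d$-dimensional subspace are typically of size $1/\sqrt d$, so we measure everything in this unit. An inner product across subspaces is bilinear in two independent random directions. Passing from its $L^2$-norm to its $L^{2r}$-norm costs at most $\sqrt r$ for each direction. A union bound over all pairs calls for $r$ of order $\log N$, which is why the affinity is compared with $1/\log N$.

\paragraph*{The noisy case:}
In the same unit, the noise adds at most $2\sqrt r\,\sigma(1+\sigma)\sqrt{d/m}$ to the $L^{2r}$-norm. Only one factor $\sqrt r$ appears here. The sum in \eqref{eq:cond} is thus the triangle inequality in $L^{2r}$.

\paragraph*{Comparison with the earlier proof:}
We retain the outline of Heckel and B\"olcskei: fix a point, expand its inner products, count the correct neighbors above a threshold of order $1/\sqrt d$, and take a union bound. The simplification is in the estimates, where the work of \cite{hb,hbj} lies. That proof treats the noise by Gaussian concentration, the inner products across subspaces by concentration on the sphere in the manner of \cite[Lem.~7.5]{sc}, and the inner products within a subspace through their explicit density. Three thresholds then have to be reconciled. Here the first two estimates become one moment computation followed by one application of Markov's inequality. The third becomes an application of Jensen's inequality.

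Adding norms before passing to tails also loses less in the constants. The parameter choices in the sketch in \cite{hb} do not quite reach the stated constant $12$: for orthogonal subspaces and equality in \eqref{eq:cond}, they require $4\sqrt6/12\le2/3$. This can be repaired by raising a threshold, and the later version \cite[Lem.~4.7]{lipor} is stated with $15$. The proof below gives $12$ directly.

The individual devices are classical. Comparing spherical and Gaussian moments by polar decomposition is standard, as is the use of a moment of order $\log N$. Passing from linear to bilinear forms by Minkowski's inequality is the usual way of iterating Khintchine-type inequalities, cf.~\cite{bonami}. The Jensen step is the folklore argument that Student's $t$ distribution has heavier tails than the normal distribution; an approximate Gaussian lower bound of this kind is used for subspace clustering in \cite[Lem.~1]{ligu}. None of the cited results is used in the proof.

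\section*{Appendix: Proof of Thm.~\ref{thm:main}}

Fix $i\in[N]$, and let $d=d_{l(i)}$ and $n=n_{l(i)}$. For $j\ne i$, define the signal $s_j$ and the error $w_j$ by
\[
\sqrt d\,\ip{\vx_i}{\vx_j}=s_j+w_j,\qquad
s_j=1_{\{l(j)=l(i)\}}\sqrt d\,\ip{\vy_i}{\vy_j},
\]
and let $K$ be the number of $j\neq i$ with $|s_j|\ge1$. Suppose that
\begin{equation}
\max_{j\ne i}|w_j|<\tfrac12\qquad\text{and}\qquad K\ge q.
\label{eq:good}
\end{equation}
Then $|s_j+w_j|>1/2$ for at least $q$ indices $j$, and hence for every $j\in\T_i$. On the other hand, $|s_j+w_j|=|w_j|<1/2$ if $l(j)\ne l(i)$. So every $j\in\T_i$ has $l(j)=l(i)$ and $\mA_{ij}\ne0$. Both parts of Def.~\ref{def:sdp} therefore hold if \eqref{eq:good} holds for every $i$. We will show that
\[
\PR{|w_j|\ge\tfrac12}\le\frac3{N^3}\qquad\text{and}\qquad\PR{K<q}\le e^{-(n-1)/20}.
\]
Summing the first bound over all pairs $(i,j)$ and the second over all $i$ then proves the theorem.

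\paragraph*{Step 1: The errors are small.}
Let $r=\lfloor4\log N\rfloor\ge1$, $\alpha=\max_{k\ne l}\aff(S_k,S_l)$, and $\delta=\sigma\sqrt{r/m}$. Multiplying \eqref{eq:cond} by $4\log N\ge r$ gives
\begin{equation}
r\alpha+2\sqrt d\,\delta(1+\sigma)\le\tfrac13,\qquad\text{and in particular}\quad\delta\le\tfrac16.
\label{eq:budget}
\end{equation}

For a standard Gaussian vector $\vg\in\reals^t$, the $\chi^2$ moment formula and the AM--GM inequality give
\begin{equation}
t^r\le\E\|\vg\|_2^{2r}=t(t+2)\cdots(t+2r-2)\le(t+r-1)^r.
\label{eq:chi}
\end{equation}
The case $t=1$ says that a standard normal variable has $L^{2r}$-norm at most $\sqrt r$. Moreover, $\vg=\|\vg\|_2\,\vu$ with $\vu$ uniform on $\mathbb S^{t-1}$ and independent of $\|\vg\|_2$. Hence, for every fixed $\vv\in\reals^t$,
\begin{equation}
\sqrt t\,\|\ip{\vu}{\vv}\|_{L^{2r}}\le\|\ip{\vg}{\vv}\|_{L^{2r}}\le\sqrt r\,\|\vv\|_2.
\label{eq:lin}
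\end{equation}
We apply this to the three terms of
\[
\frac{w_j}{\sqrt d}=1_{\{l(j)\ne l(i)\}}\ip{\vy_i}{\vy_j}+\big(\ip{\vy_i}{\ve_j}+\ip{\ve_i}{\vy_j}\big)+\ip{\ve_i}{\ve_j}.
\]

If $l(j)\ne l(i)$, the first term is $\ip{\va_i}{\mM\va_j}$, where $\mM={\mU^{(l(i))}}^T\mU^{(l(j))}$. Denote the rows of $\mM$ by $\vv_1,\dots,\vv_d$. Using \eqref{eq:lin} for $\va_i$ conditionally on $\va_j$, then Minkowski's inequality, and then \eqref{eq:lin} for $\va_j$, we get
\[
d\,\|\ip{\va_i}{\mM\va_j}\|_{L^{2r}}^2
\le r\,\Big\|\sum_{b=1}^d\ip{\vv_b}{\va_j}^2\Big\|_{L^r}
\le r\sum_{b=1}^d\|\ip{\vv_b}{\va_j}\|_{L^{2r}}^2
\le\frac{r^2\|\mM\|_F^2}{d_{l(j)}}\le(r\alpha)^2.
\]
Given the unit vectors $\vy_i$ and $\vy_j$, the second term is $\mathcal N(0,2\sigma^2/m)$, so its $L^{2r}$-norm is at most $\sqrt2\,\delta$. For the third term, \eqref{eq:lin} conditionally on $\ve_j$, followed by \eqref{eq:chi} with $t=m$, gives
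\[
\|\ip{\ve_i}{\ve_j}\|_{L^{2r}}\le\frac{\sigma^2}m\sqrt r\,\sqrt{m+r}\le\sigma\delta+\delta^2.
\]
Adding the three norms, and using $\sqrt2+\delta\le2$ and \eqref{eq:budget}, we obtain
\[
\|w_j\|_{L^{2r}}\le r\alpha+\sqrt d\,\delta\,(\sqrt2+\delta+\sigma)\le\tfrac13.
\]
Since $(9/4)^4>e^3$, Markov's inequality now yields
\[
\PR{|w_j|\ge\tfrac12}\le\left(\tfrac23\right)^{2r}\le\tfrac94\left(\tfrac49\right)^{4\log N}\le\frac3{N^3}.
\]

\paragraph*{Step 2: Many signals are large.}
For the $n-1$ indices $j\ne i$ with $l(j)=l(i)$, we have $s_j=\sqrt d\,\ip{\va_i}{\va_j}$. Given $\va_i$, these variables are independent, and by rotation invariance each is distributed as $\sqrt d\,g_1/\|\vg\|_2$ with $\vg$ standard Gaussian in $\reals^d$. Thus $K$ is binomial with $n-1$ trials and success probability $p=\PR{d\,g_1^2\ge\|\vg\|_2^2}$.

If $d=1$, then $p=1$. Otherwise $p=\PR{g_1^2\ge R}$, where $R=(g_2^2+\dots+g_d^2)/(d-1)$ has mean $1$ and is independent of $g_1$. The function $F(x)=\PR{g_1^2\ge x}$ is convex on $[0,\infty)$, because the density $e^{-x/2}/\sqrt{2\pi x}$ of $g_1^2$ is decreasing. By Jensen's inequality,
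\[
p=\E F(R)\ge F(1)=\PR{|g_1|\ge1}>0.31.
\]
Finally, $K<q$ implies $K\le q-1\le(n-1)/6$. Markov's inequality for $2^{-K}$ therefore gives
\[
\PR{K<q}\le2^{(n-1)/6}\,\E\,2^{-K}=\Big(2^{1/6}\big(1-\tfrac p2\big)\Big)^{n-1}\le e^{-(n-1)/20},
\]
since $2^{1/6}(1-p/2)\le1.123\cdot0.845<0.95<e^{-1/20}$. \qed

\end{document}
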